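\documentclass[10pt,leqno]{amsart}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bN}{\mathbf N}
\newcommand{\be}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A sharp distribution-free bound for empirical convolution powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distribution of a sum of $m$ independent observations is often estimated from a sample of size $n$ by the $m$-th convolution power of the empirical distribution. This estimator is the $m$ out of $n$ bootstrap, and it underlies the self-similarity test of Anarat and Schwender. Because it reuses observations, its general theory requires either $m^2/n\to0$ or an assumption that repetitions do little harm.

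In this article, we determine the worst possible effect of the repetitions. Let $A$ be a set whose translates have Vapnik--Chervonenkis dimension at most $v$. For every data set, the probabilities that sums of $m$ draws with and without replacement lie in $A$ differ by at most an absolute constant times
\[
\min\Big\{1,\ \frac{m^2}{n},\ \frac{v}{\log(2v)}\,\frac mn\Big\}.
\]
This order is attained for all $v\ge1$ and $2\le m\le n$. In particular, for real data, the two sums are always within $O(m/n)$ in Kolmogorov distance.

The proof treats a repeated observation as an instance of overfitting. Applying this idea to block sums of all sizes bounds the third differences of the probability as a function of the number of repetitions, and Marchaud's inequality then yields the linear rate.

It follows that empirical convolution powers on the real line attain the minimax rate $\sqrt{m/n}$ in Kolmogorov distance over all distributions. It also follows that, for semialgebraic functions of finitely many sample means, the bootstrap is consistent under the same conditions as subsampling. Finally, Zaitsev's compound Poisson approximation for rare events extends to all sets $A$ with finite $v$.
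\end{abstract}

\maketitle

\section{Introduction}

Many questions in statistics concern the distribution of a sum of $m$ independent copies of a random variable, although only individual copies are observed. One may wish to know, e.g., how large an aggregate loss can be, whether a sample mean is already close to normal, or whether a rescaled sum has the same distribution as its summands. The natural estimator of the convolution power $P^{*m}$ is the corresponding power $P_n^{*m}$ of the empirical distribution of the $n$ observations.

Anarat and Schwender \cite{anarat} base their test for normality on this estimator. Their empirical self-similarity transform at level $m$ is the characteristic function of a standardized version of $P_n^{*m}$, and their premise is that one sample suffices to compare convolution powers. Their asymptotic theory covers normal data and a fixed number of levels. They also observe that, for a fixed sample, the transform becomes Gaussian as $m\to\infty$, whatever the distribution of the data. This raises the question of up to which level $P_n^{*m}$ reflects $P^{*m}$ when nothing is known about $P$.

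The difficulty is that $P_n^{*m}$ describes draws with replacement, of which about $m^2/(2n)$ are repetitions. It is familiar from the $m$ out of $n$ bootstrap. Subsampling, i.e.\ drawing without replacement, is consistent under very weak conditions when $m/n\to0$ \cite{politis}. With replacement, the general theory needs $m^2/n\to0$ or a condition on the sensitivity of the statistic to ties \cite{bickel}. For the mean, the ordinary bootstrap can fail under heavy tails \cite{athreya}, and smaller resamples have been analyzed by means of limit theorems for stable and infinitely divisible laws \cite{arcones89,barrio}.

Several results compare the two sampling schemes directly. Their total variation distance is of order $\min\{1,m^2/n\}$ \cite{freedman}, and it is $O(cm/n)$ if the data take only $c$ values \cite{diaconis}. The characteristic functions of the two sums differ by $O(m/n)$ \cite{bobkov}. Closest to our work is a theorem of Zaitsev \cite{zaitsev83}: a sum of independent variables, each of which is nonzero with probability at most $p$, is within $O(p)$ of a compound Poisson law in Kolmogorov distance. Its proof rests on Arak's method of triangular functions \cite{arak}, and it has been extended to orthants and convex polyhedra \cite{zaitsev89,goetze}.

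However, these results do not give the order $m/n$ for the distribution functions of sums of a fixed number of draws from arbitrary data. Nor do they give it for the curved sets that describe nonlinear statistics such as Student's $t$.

In this manuscript, we prove such a bound for every set whose translates have finite Vapnik--Chervonenkis (VC) dimension, and we determine its optimal dependence on this dimension. No assumption is made on the data, and no Fourier analysis is used. The argument relies instead on the fact that a sum of observations is also a sum of block sums. We borrow the use of random blocks from Peres' proof of the noise stability of weighted majority \cite{peres}. We combine it with a standard maximal inequality for Rademacher chaos \cite{arcones93} and with Marchaud's inequality from approximation theory \cite{marchaud}.

The article is organized as follows. Section~\ref{s:main} develops the comparison of the two sampling schemes and leads to the main result, Theorem~\ref{thm:main}. Section~\ref{s:apply} applies it to the estimation of convolution powers, to the bootstrap, and to sums of rare events. Section~\ref{s:worst} shows that the comparison and the rate of estimation are optimal, and Section~\ref{s:concl} concludes. All proofs are given in the Supplementary Material at the end.

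\section{Empirical Convolution Powers}\label{s:main}

\subsection{Sums drawn with and without replacement}

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line. Let $G$ be a commutative monoid, written additively and equipped with a $\sigma$-field for which addition is measurable. The main example is $G=\R^d$.

We consider $n$ units carrying probability distributions $V_1,\dots,V_n$ on $G$. Each time unit $i$ is selected, it contributes a new independent draw from $V_i$. For $1\le m\le n$, the sums of $m$ uniform selections with and without replacement have the distributions
\[
B_m:=\Big(\frac1n\sum_{i=1}^nV_i\Big)^{*m}
\qquad\text{and}\qquad
U_m:=\binom nm^{-1}\sum_{i_1<\dots<i_m}V_{i_1}*\dots*V_{i_m},
\]
respectively. If the $V_i$ are the point masses at observations $x_1,\dots,x_n$, then $B_m=P_n^{*m}$ is the bootstrap distribution of the sum and $U_m$ is its subsampling distribution. General $V_i$ are needed only in Section~\ref{s:rare}.

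\subsection{Shift dimension of a set}\label{s:shift}

A family of sets shatters a finite set $Y$ if every subset of $Y$ is the intersection of $Y$ with a member of the family. Its VC dimension is the supremum of the sizes of the shattered sets. For $A\subset G$ and $z\in G$, put $A-z:=\{y\in G:y+z\in A\}$. We call the VC dimension of $\{A-z:z\in G\}$ the \emph{shift dimension} of $A$. The following bounds are known.

\begin{enumerate}
\item A half-line or a half-space has shift dimension $1$, as its translates are nested.
\item An intersection of $d$ half-spaces has shift dimension at most $d$, whatever the dimension of the ambient space. Indeed, among $d+1$ points, choose a maximizer of each of the $d$ linear forms. A translate containing the chosen points contains all points.
\item A Boolean combination of $J$ polynomial inequalities of degree at most $D$ in $\R^d$ has shift dimension at most $2d\log_2(8eDJ)$ \cite{goldberg}.
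\item A convex body in the plane has shift dimension at most $3$ \cite{naszodi}.
\end{enumerate}

For the rest of this section, we fix an integer $v\ge1$ and a measurable set $A\subset G$ of shift dimension at most $v$.

\subsection{Third differences in the number of repetitions}

We first explain the idea for independent variables $Y_1,Y_2,\dots$ with distribution $P$. Let $S$ be the sum and $P_k$ the empirical distribution of the first $k$ of them. By symmetry,
\[
\Pp(S+Y_1\in A)-\Pp(S+Y_{k+1}\in A)=\E\big[P_k(A-S)-P(A-S)\big].
\]
Thus, the effect of one repetition is the amount by which the data-dependent set $A-S$ overfits the sample, which is $O(\sqrt{v/k})$. Now let each $Y_i$ be a sum of $h$ observations, so that $k$ is about $m/h$. The same identity shows that $h$ repetitions cost only $O(\sqrt{vh/m})$. Performing three such comparisons at once bounds a third difference with step $h$ by $O((vh/m)^{3/2})$. Since this exponent exceeds $1$, the probability must be a Lipschitz function of the number of repetitions.

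The three simultaneous comparisons are controlled by the following inequality, which is standard in the theory of $U$-processes \cite{arcones93}.

\begin{lemma}\label{lem:chaos}
Let $\Lambda$ be a set with $K$ elements, and let $\eps_j(\lambda)$, $j=1,2,3$, $\lambda\in\Lambda$, be independent uniform signs. If $\mathcal E$ is a nonempty family of subsets of $\Lambda^3$ with VC dimension at most $v$, then
\[
\E\max_{E\in\mathcal E}\bigg|\frac1{K^3}\sum_{(\lambda_1,\lambda_2,\lambda_3)\in E}\eps_1(\lambda_1)\eps_2(\lambda_2)\eps_3(\lambda_3)\bigg|\le C\Big(\frac vK\Big)^{3/2}.
\]
\end{lemma}

To keep track of repetitions, we describe a selection by weights $w\in\N_0^n$. Their \emph{profile} is the sequence $\bN=(N_0,N_1,\dots)$ with $N_r:=\#\{i:w_i=r\}$. The average
\[
p(\bN):=\frac1{n!}\sum_{\pi}\big(V_{\pi(1)}^{*w_1}*\dots*V_{\pi(n)}^{*w_n}\big)(A)
\]
over all permutations $\pi$ depends on $w$ only through $\bN$. We set $p=0$ on integer sequences that are not profiles and define commuting shift operators by $\tau_{\mathbf z}p(\bN):=p(\bN+\mathbf z)$. With $\be_0,\be_1,\dots$ denoting the unit sequences, put
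\[
\ba_s:=\be_{s+1}-\be_1,\qquad \bb_s:=\be_s-\be_0,\qquad \bu_r:=\be_r-r\be_1+(r-1)\be_0 .
\]
The steps $\ba_s$ and $\bb_s$ give $s$ further draws to a unit of weight $1$ and $0$, respectively. The step $\bu_r$ replaces single draws from $r$ units by $r$ draws from one unit.

Lemma~\ref{lem:third} makes the above argument precise. The case $\ell=1$ suffices for a bound of order $vm/n$. Larger values of $\ell$ yield the additional logarithm, through a binary encoding similar to the one that produces the logarithm in the VC dimension of unions \cite{eisenstat}.

\begin{lemma}\label{lem:third}
Let $h,k,\ell,s_1,s_2,s_3\in\N$ and $q:=2^{\ell-1}$, and define
\[
D_s:=\tau_{(q-1)h\bb_s}\big(\tau_{h\ba_s}-\tau_{h\bb_s}\big).
\]
If $\bN$ is a profile with $N_1\ge3kh$ and $N_0\ge3kh(2q-1)$, then
\[
\big|D_{s_1}D_{s_2}D_{s_3}\,p(\bN)\big|\le C\Big(\frac v{k\ell}\Big)^{3/2}.
\]
\end{lemma}

\subsection{Comparison of the two sampling schemes}

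To return from third to first differences, we use a discrete form of Marchaud's inequality \cite{marchaud}. Write $\Delta_hg(x):=g(x+h)-g(x)$.

\begin{lemma}\label{lem:marchaud}
Let $L\in\N$, $\theta\ge2/L$, and $g\colon\{0,\dots,L\}\to[0,1]$. Suppose that
\[
|\Delta_h^3g(x)|\le(\theta h)^{3/2}
\]
for all integers $x\ge0$ and $h\ge1$ with $x+3h\le L$. Then $|g(1)-g(0)|\le10\,\theta$.
\end{lemma}

Together, Lemmas~\ref{lem:third} and~\ref{lem:marchaud} bound the effect of one repeated unit.

\begin{proposition}\label{prop:merge}
Let $r\ge2$ and $\ell\ge1$ be integers with $\ell2^{\ell-1}\le v$, where $\ell=1$ if $r\ge3$. Let $\bN$ and $\bN+\bu_r$ be profiles, and let $M>0$ satisfy $N_1\ge M$ and $N_0\ge(2^\ell-1)M$. Then
\[
|p(\bN+\bu_r)-p(\bN)|\le C\,\frac{v\,r^2}{\ell M}.
\]
\end{proposition}

A resample contains about $m^2/(2n)$ repetitions, and Proposition~\ref{prop:merge} can be applied to each of them with $M=m/2$. This leads to the main result.

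\begin{theorem}\label{thm:main}
Let $V_1,\dots,V_n$ be probability distributions on $G$, and let $A\subset G$ be a measurable set of shift dimension at most $v\in\N$. Then, for $1\le m\le n$,
\[
|B_m(A)-U_m(A)|\le C\min\Big\{1,\ \frac{m^2}n,\ \frac v{\log(2v)}\,\frac mn\Big\}.
\]
In particular, for all real numbers $x_1,\dots,x_n$, the distribution functions of the sums of $m$ draws with and without replacement differ by at most $Cm/n$.
\end{theorem}

Since Theorem~\ref{thm:main} holds for every fixed data set, the set $A$ may depend on the data. Centering and scaling by statistics of the full sample are therefore allowed, and the observations need not be independent.

\section{Applying the Comparison}\label{s:apply}

\subsection{Estimation of convolution powers}

For independent observations with distribution $P$, the subsampling distribution $U_m$ is an unbiased estimator of $P^{*m}$. Its error is controlled by Hoeffding's representation of $U$-statistics \cite{hoeffding}, as in \cite{romano}. Theorem~\ref{thm:main} transfers this control to $P_n^{*m}$ and gives an inequality of Dvoretzky--Kiefer--Wolfowitz type for every convolution power.

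\begin{theorem}\label{thm:dkw}
Let $X_1,\dots,X_n$ be independent with an arbitrary distribution $P$ on $G$. Let $\mathcal A$ be a countable family of measurable sets with VC dimension at most $v\in\N$, each of which has shift dimension at most $v$. Then, for $1\le m\le n$ and $0<\alpha<1$, with probability at least $1-\alpha$,
\[
\sup_{A\in\mathcal A}\big|P_n^{*m}(A)-P^{*m}(A)\big|\le\sqrt{\frac mn}\,\Big(C\sqrt v+\sqrt{\log(1/\alpha)}\Big).
\]
Moreover, the expectation of the left-hand side is at most $C\sqrt{vm/n}$.
\end{theorem}

The theorem applies to the closed half-spaces in $\R^d$ with $v=d+1$, because their indicators are pointwise limits of indicators of half-spaces with rational coefficients. For fixed $v$, the difference $P_n^{*m}-U_m$ is at most of the order of the square of this rate.

We now return to the question raised by \cite{anarat}. Let $\rho$ denote the Kolmogorov distance on $\R$, and let $S_m$ have distribution $P^{*m}$. The quantities
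\[
\delta_m(P):=\inf_{a>0,\,b\in\R}\rho\big(\mathcal L(aS_m+b),P\big)
\quad\text{and}\quad
\nu_m(P):=\inf_{\mu\in\R,\,\sigma>0}\rho\big(P^{*m},\mathcal N(\mu,\sigma^2)\big)
\]
measure the failure of self-similarity and the error of the best normal approximation at level $m$.

\begin{corollary}\label{cor:self}
Let $X_1,\dots,X_n$ be independent with an arbitrary distribution $P$ on $\R$, and let $1\le M\le n$ and $0<\alpha<1$. With probability at least $1-\alpha$, simultaneously for $m=1,\dots,M$,
\[
\max\big\{|\delta_m(P_n)-\delta_m(P)|,\ |\nu_m(P_n)-\nu_m(P)|\big\}\le2\sqrt{\frac mn}\,\Big(C+\sqrt{\log(M/\alpha)}\Big).
\]
\end{corollary}

For a single level, the factor $M$ is not needed. Hence, up to location and scale, the empirical self-similarity transform reflects the true convolution power whenever $m=o(n)$, even if $P$ has no moments.

\subsection{Validity of the $m$ out of $n$ bootstrap}

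Let $X_1,X_2,\dots$ be i.i.d.\ in an arbitrary measurable space, and consider real-valued estimators of the form
\[
\widehat\theta_n=g_n\big(\phi(X_1)+\dots+\phi(X_n)\big),
\]
where $\phi$ takes values in $G$ and all maps are measurable. Let $\widehat\theta_m^*$ be the estimator computed from $m$ draws with replacement from $X_1,\dots,X_n$, and let $\Pp^*$ denote probability given the data.

\begin{corollary}\label{cor:boot}
Suppose that the sets $\{g_j\le t\}$, $j\in\N$, $t\in\R$, have uniformly bounded shift dimension. Suppose also that, for some constants $c_n>0$, the variables $c_n(\widehat\theta_n-\theta)$ converge in distribution to a law with distribution function $H$. If $m\to\infty$, $m/n\to0$, and $c_m/c_n\to0$, then
\[
\Pp^*\big(c_m(\widehat\theta_m^*-\widehat\theta_n)\le t\big)\xrightarrow{\ \Pp\ }H(t)
\]
at every continuity point $t$ of $H$.
\end{corollary}

Apart from the first assumption, which does not involve the distribution of the data, these are the conditions of Politis and Romano \cite{politis} for subsampling.

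By the Tarski--Seidenberg theorem and item~(3) in Section~\ref{s:shift}, the first assumption holds if $G=\R^d$ and $g_n(y)=g(y,\beta_n)$, where $g$ is a fixed semialgebraic function and $\beta_n$ is a vector of tuning parameters that may include $n$. In fixed dimension, this covers correlation coefficients, eigenvalues of the sample covariance matrix, least squares coefficients, and their thresholded or pretest versions. No differentiability or continuity is needed. The equivalence also works in the other direction, so that, for such statistics, the known size distortions of subsampling \cite{andrews} are shared by the bootstrap.

\subsection{Sums of rare events}\label{s:rare}

For a distribution $F$ on $G$, let $e(F):=e^{-1}\sum_{j\ge0}F^{*j}/j!$ be its accompanying compound Poisson law, and let $I$ be the point mass at $0$. Randomizing $m$ in Theorem~\ref{thm:main} gives the following result.

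\begin{corollary}\label{cor:rare}
Let $F_i=(1-p_i)I+p_iV_i$ with $p_i\in[0,1]$ for $i=1,\dots,n$. If $A$ is measurable and has shift dimension at most $v\in\N$, then
\[
\big|(F_1*\dots*F_n)(A)-\big(e(F_1)*\dots*e(F_n)\big)(A)\big|\le C\,\frac v{\log(2v)}\,\max_ip_i .
\]
\end{corollary}

For half-lines, this is the theorem of Zaitsev \cite{zaitsev83}, here with a different proof. For orthants in $\R^d$ and intersections of $d$ half-spaces, it was known with a constant depending on $d$ \cite{zaitsev89,goetze}, and Corollary~\ref{cor:rare} shows that this constant is $O(d/\log(2d))$. To our knowledge, the result is new for ellipsoids, general semialgebraic sets, and convex bodies in the plane.

\section{Worst-Case Study}\label{s:worst}

\subsection{Optimality of the comparison}

Theorem~\ref{thm:main} cannot be improved in any of its three parameters, even for point masses on the real line.

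\begin{theorem}\label{thm:lower}
For all integers $v\ge1$ and $2\le m\le n$, there are real numbers $x_1,\dots,x_n$ and a Borel set $A\subset\R$ of shift dimension at most $v$ such that
\[
B_m(A)-U_m(A)\ge c\min\Big\{1,\ \frac{m^2}n,\ \frac v{\log(2v)}\,\frac mn\Big\}.
\]
For $v=1$, the set $A$ can be chosen as a half-line.
\end{theorem}

Consequently, for $m\ge2$, the bootstrap and subsampling are asymptotically equivalent, uniformly over all data sets and all sets of shift dimension at most $v=v_n$, if and only if
\[
m\,\min\Big\{m,\ \frac{v}{\log(2v)}\Big\}=o(n).
\]
The classical condition $m^2=o(n)$ is thus the correct worst-case condition once $v$ is of order $m\log m$ or larger.

\subsection{Optimality of the rate of estimation}

The rate in Theorem~\ref{thm:dkw} is already unavoidable in the normal location model, as a standard Bayesian argument shows.

\begin{proposition}\label{prop:minimax}
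Let $\mathcal H$ be the family of closed half-spaces in $\R^d$. Every estimator $\widehat Q$ of $P^{*m}$ based on $n$ independent observations from $P$ satisfies
\[
\sup_P\ \E\sup_{A\in\mathcal H}\big|\widehat Q(A)-P^{*m}(A)\big|\ge c\min\big\{1,\sqrt{dm/n}\big\},
\]
where $P$ ranges over the normal distributions with identity covariance matrix.
\end{proposition}

Hence, $P_n^{*m}$ is minimax for half-spaces over all distributions on $\R^d$, up to a factor that does not depend on $d$, $m$, or $n$.

\section{Conclusions}\label{s:concl}

We have determined, up to absolute constants, how much the repetitions in a resample can change the probability that its sum lies in a set of given shift dimension. For a fixed shift dimension, the answer is $m/n$. As a result, convolution powers of any distribution can be recovered on half-spaces from a single sample at the parametric rate. Moreover, the restriction $m^2/n\to0$ is unnecessary for the bootstrap of semialgebraic functions of finitely many means.

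We have not evaluated the absolute constants, which would be required to use Corollary~\ref{cor:self} as a numerical confidence statement. Furthermore, the dependence on $v$ is optimal over all sets of shift dimension $v$, but it may be smaller for particular families such as orthants. General convex sets in dimension three or higher are not covered, since their shift dimension is unbounded \cite{naszodi}. Both cases would be of interest for further work.

\section*{Supplementary Material}

\subsection*{S1. Proofs for Section~\ref{s:main}}

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
Put $Z_E:=K^{-3/2}\sum_{E}\eps_1(\lambda_1)\eps_2(\lambda_2)\eps_3(\lambda_3)$. We have to show that $\E\max_E|Z_E|\le Cv^{3/2}$. The products of signs are orthonormal, so that
\[
\|Z_E-Z_{E'}\|_2=\big(|E\triangle E'|/K^3\big)^{1/2}=:\varrho(E,E')\le1 .
\]

By Bonami's inequality \cite{bonami}, a polynomial $Z$ of degree three in independent signs satisfies $\|Z\|_t\le(t-1)^{3/2}\|Z\|_2$ for $t\ge2$. For $R$ such polynomials with $L^2$-norm at most $\sigma$, the choice $t=2+\log R$ gives
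\begin{equation}\label{f:max}
\E\max_{i\le R}|Z_i|\le R^{1/t}t^{3/2}\sigma\le e\,(2+\log R)^{3/2}\sigma .
\end{equation}

By Haussler's theorem \cite{haussler}, a family of VC dimension at most $v$ whose pairwise symmetric differences have probability at least $\delta\in(0,1]$ has at most $e(v+1)(2e/\delta)^v$ members. Hence, there are $2^{-j}$-nets $\mathcal E_j\subset\mathcal E$ with respect to $\varrho$ such that $\log|\mathcal E_j|\le Cv(j+1)$. We may take $|\mathcal E_0|=1$, and $\mathcal E_j=\mathcal E$ for large $j$.

For $E\in\mathcal E$, let $E_j$ be a nearest member of $\mathcal E_j$. Then
\[
Z_E=Z_{E_0}+\sum_{j\ge1}(Z_{E_j}-Z_{E_{j-1}}).
\]
The $j$-th increment has $L^2$-norm at most $3\cdot2^{-j}$ and is one of at most $|\mathcal E_j||\mathcal E_{j-1}|$ polynomials. Thus, \eqref{f:max} yields
\[
\E\max_E|Z_E|\le1+C\sum_{j\ge1}2^{-j}\big(v(j+1)\big)^{3/2}\le Cv^{3/2}.\qedhere
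\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:third}]
\emph{Step 1: random weights with profile $\bN$.} Choose disjoint blocks $\mathcal B(j,i,\sigma)\subset\{1,\dots,n\}$ of size $h$, indexed by $j\in\{1,2,3\}$, $i\in\{1,\dots,k\}$, and $\sigma\in\{-1,1\}^\ell$. This is possible because $6khq\le N_0+N_1\le n$. On the remaining positions, fix weights whose counts are given by
\[
\bN-3kh\,\be_1-3kh(2q-1)\,\be_0 .
\]

Let $\Lambda:=\{1,\dots,k\}\times\{1,\dots,\ell\}$, and let $\eps_j(\lambda)$ be independent uniform signs. For each pair $(j,i)$, give weight $1$ to the positions in the block with
\[
\sigma=\big(\eps_j(i,1),\dots,\eps_j(i,\ell)\big),
\]
and weight $0$ to the positions in the other $2q-1$ blocks. For every value of the signs, the resulting weights $w$ have profile $\bN$.

Let $\pi$ be a uniform random permutation. Given $\pi$, let $\xi_{u,t}$ and $\xi'_{u,t}$, $u\le n$, $t\in\N$, be independent with distribution $V_{\pi(u)}$. All these variables are taken independent of the signs. Put
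\[
S:=\sum_{u=1}^n\sum_{t=1}^{w_u}\xi_{u,t}.
\]

\emph{Step 2: representation of the third difference.} For $\lambda=(i,a)\in\Lambda$ and $\eta\in\{-1,1\}$, define
\[
T_j(\lambda,\eta):=\sum_{\sigma:\ \sigma_a=\eta}\ \sum_{u\in\mathcal B(j,i,\sigma)}\ \sum_{t=1}^{s_j}\xi'_{u,t}.
\]
These variables do not depend on the signs.

Adding $T_j(\lambda,\eta)$ to $S$ gives $s_j$ further independent draws to every position in $q$ blocks. If $\eta=\eps_j(\lambda)$, exactly one of these blocks has weight $1$, and the profile changes by $h\ba_{s_j}+(q-1)h\bb_{s_j}$. If $\eta=-\eps_j(\lambda)$, all of them have weight $0$, and the profile changes by $qh\bb_{s_j}$. These are the two shifts that occur in $D_{s_j}$, and in both cases the coefficient of the shift in $D_{s_j}$ is $\eta\,\eps_j(\lambda)$.

Different values of $j$ concern disjoint blocks. Conditioning on the signs, we therefore obtain, for every $(\lambda_1,\lambda_2,\lambda_3)\in\Lambda^3$,
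\begin{equation}\label{f:repr}
D_{s_1}D_{s_2}D_{s_3}\,p(\bN)=\sum_{\eta\in\{-1,1\}^3}\eta_1\eta_2\eta_3\,
\E\bigg[\prod_{j=1}^3\eps_j(\lambda_j)\cdot\mathbf 1_A\Big(S+\sum_{j=1}^3T_j(\lambda_j,\eta_j)\Big)\bigg].
\end{equation}

\emph{Step 3: averaging.} Average \eqref{f:repr} over $\Lambda^3$, fix $\eta$, and now condition on $\pi$, $\xi$, and $\xi'$. The sets
\[
E_z:=\Big\{(\lambda_1,\lambda_2,\lambda_3)\in\Lambda^3:\ \sum_{j=1}^3T_j(\lambda_j,\eta_j)\in A-z\Big\},\qquad z\in G,
\]
are the preimages of the translates of $A$ under a fixed map. They thus form a family $\mathcal E$ of VC dimension at most $v$ that does not depend on the signs. The averaged integrand is
\[
(k\ell)^{-3}\sum_{E_S}\eps_1(\lambda_1)\eps_2(\lambda_2)\eps_3(\lambda_3),
\]
and $E_S\in\mathcal E$ for every value of the signs. By Lemma~\ref{lem:chaos} with $K=k\ell$, its conditional expectation is at most $C(v/(k\ell))^{3/2}$ in absolute value. Summing over the eight values of $\eta$ completes the proof.
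\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marchaud}]
We may assume that $\theta\le1$. Let $H\ge1$ be the power of two with $1/2<\theta H\le1$, so that $2H\le L$. For powers of two $h\le H$, put $\gamma_h:=|\Delta_hg(0)|$ and $\beta_h:=|\Delta_h^2g(0)|$. For $h\le H/2$, the identities
\[
\Delta_{2h}g(0)=2\Delta_hg(0)+\Delta_h^2g(0),\qquad
\Delta_{2h}^2g(0)=4\Delta_h^2g(0)+3\Delta_h^3g(0)+\Delta_h^3g(h)
\]
give
\[
\frac{\gamma_h}h\le\frac{\gamma_{2h}}{2h}+\frac{\beta_h}{2h}
\qquad\text{and}\qquad
\beta_h\le\frac{\beta_{2h}}4+(\theta h)^{3/2}.
\]
We have $\beta_H\le2\le6(\theta H)^{3/2}$. Since $6\cdot2^{3/2}/4+1\le6$, downward induction shows that $\beta_h\le6(\theta h)^{3/2}$ for all powers of two $h\le H$. Summing the first inequality over $h=1,2,4,\dots,H/2$ yields
\[
\gamma_1\le\frac1H+3\theta^{3/2}\,\frac{\sqrt H}{\sqrt2-1}\le2\theta+8\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
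Let $q:=2^{\ell-1}$, so that $\ell q\le v$. If $M<2rq$, then $vr^2/(\ell M)\ge1$, and there is nothing to prove. Otherwise, $L:=\lfloor M/(2rq)\rfloor$ is a positive integer with $L\ge M/(4rq)$. Define
\[
g(x):=p(\bN+x\bu_r),\qquad x=0,\dots,L,
\]
and fix integers $x\ge0$ and $h\ge1$ with $x+3h\le L$.

Directly from the definitions, $\bu_1=0$ and
\[
\bu_s=\bb_s+s(\be_0-\be_1),\qquad \bu_{s+1}=\ba_s+s(\be_0-\be_1).
\]
Telescoping therefore gives
\[
\tau_{h\bu_r}-\mathrm{id}=\sum_{s=1}^{r-1}\tau_{hs(\be_0-\be_1)}\big(\tau_{h\ba_s}-\tau_{h\bb_s}\big)=\sum_{s=1}^{r-1}\tau_{qhs(\be_0-\be_1)}D_s .
\]
The second equality is clear if $q=1$. If $q>1$, then $r=2$, only $s=1$ occurs, and it follows from $\bb_1=\be_1-\be_0$. Taking third powers, we obtain
\[
\Delta_h^3g(x)=\sum_{s_1,s_2,s_3=1}^{r-1}D_{s_1}D_{s_2}D_{s_3}\,p(\bN'),
\]
where $\bN':=\bN+x\bu_r+qh(s_1+s_2+s_3)(\be_0-\be_1)$. Each $\bN'$ is a profile with
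\[
N_1'\ge M-rq(x+3h)\ge M/2\qquad\text{and}\qquad N_0'\ge N_0\ge(2q-1)M .
\]

Since $3h\le L\le M/4$, the integer $k:=\lfloor M/(6h)\rfloor$ is positive and satisfies $k\ge M/(12h)$ and $3kh\le M/2$. Lemma~\ref{lem:third} thus applies to each $\bN'$ and gives
\[
|\Delta_h^3g(x)|\le Cr^3\Big(\frac{12vh}{\ell M}\Big)^{3/2}\le(\theta h)^{3/2},
\qquad\theta:=C'\,\frac{vr^2}{\ell M},
\]
with an absolute constant $C'\ge4$. Finally, $\theta L\ge C'vr/(4\ell q)\ge2$, so that Lemma~\ref{lem:marchaud} yields $|g(1)-g(0)|\le10\,\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bN$ be the profile of the multinomial weights generated by $m$ selections with replacement, and let $\bN^0:=(n-m)\be_0+m\be_1$. Since the weights are exchangeable,
\[
B_m(A)=\E\,p(\bN),\qquad U_m(A)=p(\bN^0),\qquad \bN=\bN^0+\sum_{r\ge2}N_r\bu_r .
\]
Counting ordered pairs and triples of equal selections gives
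\begin{equation}\label{f:moments}
\E\sum_{r}r(r-1)N_r\le\frac{m^2}n,\qquad
\E\sum_{r}r(r-1)(r-2)N_r\le\frac{m^3}{n^2}.
\end{equation}
In particular, $\Pp(\bN\ne\bN^0)\le m^2/n$. This proves the second bound in the minimum, and the first one is trivial.

For the third bound, let $\ell$ be the largest integer with $\ell2^{\ell-1}\le v$. Then $v<(\ell+1)2^\ell\le4^\ell$, and hence $\log(2v)\le3\ell$. It therefore suffices to prove the bound $Cvm/(\ell n)$. This is trivial if $n<2^\ell m$, because $2^\ell\le2v/\ell$. Assume from now on that $n\ge2^\ell m$.

Since $m-N_1=\sum_{r\ge2}rN_r$, Markov's inequality and \eqref{f:moments} show that $\Pp(N_1<m/2)\le2m/n$. On the event $N_1\ge m/2$, pass from $\bN^0$ to $\bN$ by adding the steps $\bu_r$ one at a time. Along this path, the number of units of weight $1$ decreases and stays at least $m/2$. The number of units of weight $0$ increases and is at least $n-m\ge(2^\ell-1)m$.

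We apply Proposition~\ref{prop:merge} with $M=m/2$ to every step, using the present value of $\ell$ if $r=2$ and the value $1$ if $r\ge3$. This gives
\[
|p(\bN)-p(\bN^0)|\le C\,\frac vm\Big(\frac{N_2}\ell+\sum_{r\ge3}r^2N_r\Big).
\]
As $r^2\le\frac32r(r-1)(r-2)$ for $r\ge3$, it follows from \eqref{f:moments} that
\[
|B_m(A)-U_m(A)|\le\frac{2m}n+Cv\Big(\frac m{\ell n}+\frac{m^2}{n^2}\Big)\le C\,\frac v\ell\,\frac mn .
\]
In the last step, we used $\ell\le v$ and $m/n\le2^{-\ell}\le1/\ell$.
\end{proof}

\subsection*{S2. Proofs for Section~\ref{s:apply}}

\begin{proof}[Proof of Theorem~\ref{thm:dkw}]
Let $k:=\lfloor n/m\rfloor\ge n/(2m)$. For a permutation $\pi$, split the first $km$ permuted observations into $k$ consecutive groups of size $m$, and let $Q_\pi$ be the empirical distribution of the $k$ group sums. These sums are independent with distribution $P^{*m}$, and $U_m$ is the average of the $Q_\pi$ over all $\pi$.

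The variables $Z_\pi:=\sup_{\mathcal A}|Q_\pi(A)-P^{*m}(A)|$ have a common mean $\mu$. The maximal inequality for VC classes \cite[Theorems~2.6.4 and~2.14.1]{vaart} gives $\mu\le C\sqrt{v/k}$. Changing one group sum changes $Z_\pi$ by at most $1/k$, so that the bounded differences inequality \cite{mcdiarmid} gives
\[
\E\exp\big(t(Z_\pi-\mu)\big)\le\exp\big(t^2/(8k)\big),\qquad t>0 .
\]

The variable $Z:=\sup_{\mathcal A}|U_m(A)-P^{*m}(A)|$ is at most the average of the $Z_\pi$. Hence, $\E Z\le\mu$, and by Jensen's inequality the same exponential bound holds for $Z$. It follows that $\Pp(Z>\mu+z)\le\exp(-2kz^2)$, which is at most $\alpha$ for $z=\sqrt{(m/n)\log(1/\alpha)}$. Finally, Theorem~\ref{thm:main} shows that, for every realization of the sample,
\[
\sup_{\mathcal A}|P_n^{*m}(A)-U_m(A)|\le C\min\{1,vm/n\}\le C\sqrt{vm/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:self}]
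The Kolmogorov distance does not change when the same increasing affine map is applied to both distributions. By the triangle inequality, both differences are therefore at most $\rho(P_n^{*m},P^{*m})+\rho(P_n,P)$. Apply Theorem~\ref{thm:dkw} to the half-lines with rational endpoints, with $\alpha/M$ in place of $\alpha$, and take a union bound over $m=1,\dots,M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boot}]
Given the data, let $V_i$ be the point mass at $\phi(X_i)$, and put $A:=\{g_m\le\widehat\theta_n+t/c_m\}$. The bootstrap probability is $B_m(A)$, while $U_m(A)$ is the subsampling distribution function at $t$. By \cite[Theorem~2.1]{politis}, the assumed convergence in distribution and the conditions on $m$ imply that $U_m(A)\to H(t)$ in probability at continuity points of $H$. By Theorem~\ref{thm:main}, $B_m(A)-U_m(A)=O(m/n)$ uniformly in the data.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
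We may assume that $p_*:=\max_ip_i>0$. Replacing $V_i$ by $(1-p_i/p_*)I+(p_i/p_*)V_i$, we may also assume that $p_i=p_*$ for all $i$. Let $J$ be binomial with parameters $n$ and $p_*$, and let $J'$ be Poisson with mean $np_*$. With $U_0:=I$ and $B_j:=(n^{-1}\sum_iV_i)^{*j}$ for all $j\ge0$, the two probabilities to be compared are $\E\,U_J(A)$ and $\E\,B_{J'}(A)$.

The total variation distance between $J$ and $J'$ is at most $p_*$ \cite{barbour}, so that $|\E B_J(A)-\E B_{J'}(A)|\le p_*$. By Theorem~\ref{thm:main},
\[
|\E B_J(A)-\E U_J(A)|\le C\,\frac v{\log(2v)}\,\frac{\E J}n=C\,\frac v{\log(2v)}\,p_* .
\]
The claim follows because $v/\log(2v)\ge1$.
\end{proof}

\subsection*{S3. Proofs for Section~\ref{s:worst}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: half-lines.} Let $j:=\lfloor n/m\rfloor\ge n/(2m)$ of the observations be $1$ and the others $0$, and take $A=(-\infty,0]$. Then $B_m(A)=(1-j/n)^m\ge1/4$ and
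\[
\frac{U_m(A)}{B_m(A)}=\prod_{i=0}^{m-1}\Big(1-\frac{ij}{(n-i)(n-j)}\Big)\le\exp\Big(-\frac{jm(m-1)}{2n^2}\Big)\le\exp\Big(-\frac m{8n}\Big).
\]
Hence, $B_m(A)-U_m(A)\ge m/(40n)$. This proves the theorem whenever $\min\{m,v/\log(2v)\}$ is bounded by an absolute constant, and in particular for $v=1$.

\emph{Step 2: a set that detects repetitions.} Let $s$ be an integer with $64\le s\le m$, and put $K:=\lfloor sn/(2m)\rfloor$. Choose $x_1,\dots,x_K$ linearly independent over $\mathbb Q$, and let the other observations be $0$. Identify the group generated by $x_1,\dots,x_K$ with $\mathbb Z^K$, and define the finite set
\[
A:=\Big\{y\in\N_0^K:\ \sum_iy_i\le s,\ \max_iy_i\ge2\Big\}.
\]
Clearly, $U_m(A)=0$.

With replacement, the number $J$ of nonzero draws is binomial with mean in $[s/4,s/2]$. By Chebyshev's inequality, $s/8\le J\le s$ with probability at least $1-32/s\ge1/2$. Given such a value of $J$, the nonzero draws contain a repetition with probability at least
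\[
1-\exp\Big(-\frac{J(J-1)}{2K}\Big)\ge1-\exp\Big(-\frac{sm}{128n}\Big).
\]
Therefore,
\begin{equation}\label{f:birthday}
B_m(A)-U_m(A)\ge c\min\{1,sm/n\}.
\end{equation}

\emph{Step 3: the shift dimension of this set.} Suppose that $D\ge1$ real numbers are shattered by the translates of $A$. One translate contains all of them, so that after a common shift they lie in $A$. Let $Y\subset\{1,\dots,K\}$ be the union of their supports. Then $|Y|\le Ds$.

If $A-z$ contains one of the $D$ points, then $z\in\mathbb Z^K$ and $\sum_i|z_i|\le2s$. Moreover, the coordinates of $z$ outside $Y$ are nonnegative and have sum at most $s$. Which of the $D$ points lie in $A-z$ is then determined by the restriction of $z$ to $Y$, by the sum of the other coordinates, and by whether one of the other coordinates is at least $2$. There are at most $(2Ds+1)^{2s}$ possible restrictions. Consequently,
\[
2^D\le1+2(s+1)(2Ds+1)^{2s},
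\]
which implies $D\le C_1s\log(2s)$ for an absolute constant $C_1\ge1$.

\emph{Step 4: choice of $s$.} Put
\[
s:=\min\Big\{m,\ \Big\lfloor\frac v{2C_1\log(2v)}\Big\rfloor\Big\}.
\]
If $s<64$, Step~1 applies. Otherwise, $s\le v$, and hence $C_1s\log(2s)\le v$. The set from Step~2 then has shift dimension at most $v$. Since $s\ge c\min\{m,v/\log(2v)\}$, the claim follows from \eqref{f:birthday}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
For $P=\mathcal N(\vartheta,I_d)$, we have $P^{*m}=Q_\vartheta:=\mathcal N(m\vartheta,mI_d)$. Write $\|\cdot\|$ for the supremum over $\mathcal H$ and $\Phi$ for the standard normal distribution function. The half-space bounded by the bisector of the two means shows that
\[
\|Q_\vartheta-Q_{\vartheta'}\|\ge2\Phi\big(\sqrt m\,|\vartheta-\vartheta'|/2\big)-1 .
\]

Give $\vartheta$ the prior $\mathcal N(0,I_d/n)$. The posterior is then normal with covariance matrix $I_d/(2n)$. Let $\vartheta'$ be a draw from the posterior that is conditionally independent of $\vartheta$ given the data, so that $Z:=\sqrt n(\vartheta-\vartheta')$ is standard normal in $\R^d$. By the triangle inequality,
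\[
2\,\E\|\widehat Q-Q_\vartheta\|\ge\E\|Q_\vartheta-Q_{\vartheta'}\|\ge\E\Big[2\Phi\Big(\tfrac12\sqrt{m/n}\,|Z|\Big)-1\Big].
\]
The Paley--Zygmund inequality gives $\Pp(|Z|^2\ge d/2)\ge1/12$. Hence, the right-hand side is at least $c\min\{1,\sqrt{dm/n}\}$.
\end{proof}

\end{document}
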